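# Learning High-Dimensional Markov Forests Without Prior Knowledge: Exact Scaling Laws for Subpolynomial Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples can be saved by prior knowledge when the edge set of a Markov forest on $d$ variables is to be recovered exactly. We assume a fixed finite alphabet, and that the edge mutual informations and the node and edge marginals are bounded away from zero. When the maximum degree is $d^{o(1)}$, prior knowledge saves nothing to first order. A single near-quadratic-time algorithm, whose only input is the data, attains the minimax sample complexity up to a factor $1+o(1)$ for every model class that is closed under relabeling and edge deletion and contains a model with an edge. We give a variational formula for the leading constant and prove a strong converse. In contrast, the thresholded Chow-Liu algorithm can lose an arbitrarily large factor, whatever threshold it uses. The degree condition cannot be relaxed to any fixed power of $d$: for every $\gamma>0$ and $c<2$, there are classes of degree at most $d^\gamma$, over a suitable alphabet, for which not knowing the class costs a factor of at least $c$.

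**Keywords:** Graphical models, Forest distributions, Scaling laws, Adaptation, Strong converse, Method of types.

## 1. Introduction

Forests are among the few graphical models that can be fitted efficiently when the variables far outnumber the samples. The algorithm of Chow and Liu (1968) finds the maximum-likelihood tree. To obtain a forest, Tan, Anandkumar and Willsky (2010, 2011) proposed CLThres, which removes the edges of this tree that have small empirical mutual information. Under two regularity assumptions, they showed that a forest with $d$ nodes and $k$ edges is recovered from $n$ samples if
$$n>\max\{C_1\log d,\ C_2\log k,\ (2\log(d-k))^{1+\zeta}\},\qquad \zeta>0.$$
They also proved a nearly matching converse.

The main obstacle that they identified is lack of prior knowledge. The learner does not know the strength of the weakest edge, and so does not know where to put the threshold. This raises a much broader question, since a learner might also know the marginals, the edge distributions, how often each occurs, or which of them can be adjacent. How many samples is all such knowledge worth?

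We study this question by comparing with a very well-informed learner. It is given a complete forest distribution $P$, and is told that the truth was obtained from $P$ by deleting some edges and permuting the variables.

### 1.1 Main Contributions

All our results concern a fixed finite alphabet and use assumptions (A1) and (A2) of Section 2, which follow Tan, Anandkumar and Willsky (2011). There are three contributions.

First, for maximum degree $d^{o(1)}$, we determine the sample complexity of the informed learner, including its leading constant, and prove a strong converse (Theorem 2). The edge parameters may all be different. The statement is for sequences of models along which certain counting exponents converge, and every sequence has such a subsequence.

Second, under the same degree condition, an algorithm that knows nothing about the model attains the same constant. It is therefore asymptotically minimax, simultaneously, for every class that is closed under relabeling and edge deletion and contains a model with an edge (Theorem 3). No choice of threshold gives CLThres this property, even up to a universal constant factor (Proposition 5).

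Third, this conclusion fails if degrees may be as large as $d^\gamma$, for any fixed $\gamma>0$. For suitable alphabets and parameters, the price of adaptation can then be made to exceed any given factor below two (Theorem 6).

### 1.2 Related Work

For fixed $d$, Tan, Anandkumar, Tong and Willsky (2011) computed the error exponent of the Chow-Liu algorithm. The closest predecessor of our question is the work of Tandon, Tan and Zhu (2020). They showed that for a homogeneous zero-field Ising tree, knowing these two properties does not improve the exponent of maximum likelihood. We allow growing $d$, arbitrary parameters, and side information whose size grows with $d$. Maximum likelihood with thresholding is then no longer adequate.

In high dimensions, Santhanam and Wainwright (2012) gave necessary and sufficient conditions for selecting Ising models. Bresler and Karzand (2020) obtained bounds for zero-field Ising trees that match up to constants. Gao, Wang and Aragam (2025) derived minimax rates for poly-forests from those of conditional independence testing. These results concern prescribed classes and do not identify leading constants. Liu et al. (2011) studied nonparametric forests. Bhattacharyya et al. (2021) and Daskalakis and Pan (2021) studied estimation of the distribution rather than the graph. Zhu, Liu and Sun (2015) reported empirical gains from prior information for forests with hubs.

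Optimal constants can be attained without knowledge of the model in some other problems, notably channel coding (Csiszár and Körner, 2011) and the stochastic block model (Abbe and Sandon, 2015). In those results the unknown parameter has fixed dimension. Here it has dimension of order $d$, and a single unusual edge can determine the threshold.

We borrow several ideas. Competing with an oracle that knows the model up to a permutation goes back to Robbins (1951); see also Orlitsky and Suresh (2015). Merging many decoders into a universal one is an idea of Feder and Lapidoth (1998), and running an enumeration of procedures under a time limit is due to Levin (1973). Selection by pairwise tests is standard (Devroye and Lugosi, 2001). Lemma 9 adapts the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Our final step uses the vanishing threshold of CLThres.

### 1.3 Organization of Paper

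Section 2 formulates the problem and Section 3 presents the algorithm. Section 4 contains the scaling law, the adaptation theorem and two examples. Section 5 treats forests with hubs, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries and Problem Formulation

Let $\mathcal X$ be an alphabet of size $r$ and let $V=[d]:=\{1,\dots,d\}$. Logarithms are natural. A *forest distribution* has the form
$$P(\mathbf x)=\prod_{v\in V}P_v(x_v)\prod_{\{u,v\}\in E_P}\frac{P_{u,v}(x_u,x_v)}{P_u(x_u)P_v(x_v)},\tag{1}$$
where $(V,E_P)$ is acyclic. We write $\Delta$ for its maximum degree, or $\Delta=1$ if it has no edge. For a distribution $Q$ on $\mathcal X^2$, the marginals are $Q_1,Q_2$ and the mutual information is $I(Q)$. Relative entropy is denoted by $D(\cdot\|\cdot)$.

Fix $\iota,\kappa>0$. We call $P$ *admissible* if

- **(A1)** $I(P_{u,v})\ge\iota$ for every edge $\{u,v\}$;
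- **(A2)** all entries of its node marginals and edge marginals are at least $\kappa$.

For a tree $T$ on $s$ nodes, $\mathcal D(T)$ is the set of admissible distributions with graph $T$. This set is compact, and its members have all entries at least $\kappa^s$.

The *type* of a tuple of nodes is its joint empirical distribution. We use the following facts (Csiszár and Körner, 2011, Ch. 2). Sequences of length $n$ over an alphabet $\mathcal Y$ have at most $(n+1)^{|\mathcal Y|}$ types. The number of sequences of type $Q$ lies between $(n+1)^{-|\mathcal Y|}e^{nH(Q)}$ and $e^{nH(Q)}$. Under i.i.d. sampling from $p$,
$$(n+1)^{-|\mathcal Y|}e^{-nD(Q\|p)}\le \mathbb P(\text{the type is }Q)\le e^{-nD(Q\|p)}.\tag{2}$$

### 2.1 Problem Statement

An estimator, possibly randomized, receives $n$ i.i.d. samples from $P$. It *succeeds* if it outputs exactly $E_P$.

A *pruning* of $P$ is obtained by omitting some edge factors from (1). This preserves the node marginals and the marginals of the remaining edges. A *relabeling* is obtained by permuting the variables. A class of distributions is *monotone* if it is closed under both operations, and $[P]$ denotes the smallest monotone class containing $P$.

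A lower bound on the edge strengths defines a monotone class. So do upper bounds on the degree, the number of edges or the component sizes, and so does a list of permitted edge distributions with their maximum multiplicities. Our goal is one estimator that is as good on each monotone class as the best estimator designed for that class.

## 3. The Forest Learning Algorithm: UniForest

The algorithm runs a short list of decoders and selects among their outputs using a few held-out samples. Each decoder is specified by a *rule*, which consists of:

- a rational $\lambda>0$ and positive integers $L$ and $J$;
- for each tree $T$ on $[s]$ with $2\le s\le 2L^J$, a set $A_T$ of distributions on $\mathcal X^s$ that is a finite union of relatively open $\ell_\infty$ balls with rational centers and radii.

There are countably many rules. We fix a computable enumeration of them.

**The decoder of a rule.** The decoder uses the first $\lceil\lambda\log d\rceil$ samples. Consider a tree whose nodes are $s$ elements of $V$, with $2\le s\le 2L^J$. Listing its nodes in increasing order identifies it with a tree $T$ on $[s]$. It is *accepted* if the type of this list lies in $A_T$. Let $G$ be the graph of accepted pairs.

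For each edge $\{u,v\}$ of $G$, consider a game between two players, Asserter and Denier. Let $T_0$ be the single edge on $S_0=\{u,v\}$. Denier moves at odd times and Asserter at even times. At time $t=1,\dots,J$, the player must name an accepted tree $T_t\subseteq G$, with node set $S_t$, such that

- **(G1)** $S_{t-1}\subseteq S_t$, $|S_t|\le L|S_{t-1}|$, and every leaf of $T_t$ lies in $S_{t-1}$;
- **(G2)** $\{u,v\}$ is not an edge of $T_1$, and $T_{t-2}$ is a subtree of $T_t$ for $t\ge2$.

A player with no legal move loses. If all $J$ moves are made, Denier wins. The decoder solves each game by exhaustive search and outputs the pairs for which Asserter has a winning strategy.

**UniForest.** The input is the set of $n$ samples.

1. Put $m=\lceil\sqrt{\log d}\,\rceil$ and hold out the last $m$ samples. If $n\le m$, output the empty forest.
2. Generate and run the decoders of the first $m$ rules on the remaining samples, allowing $d^2\log^2d$ operations for each. Replace an output by the empty forest if the decoder needs more samples or more time, or if the output is not a forest. The results are the *candidates*.
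3. Compare every two distinct candidates as follows. Name them $F,F'$ and choose, by a fixed convention, an edge $\{u,v\}$ of $F$ that is absent from $F'$. If $F'$ has a path from $u$ to $v$, let $W$ consist of one interior node of that path. Otherwise let $W=\emptyset$. Declare $F$ the winner if the empirical conditional mutual information on the held-out samples satisfies $\widehat I(X_u;X_v\mid X_W)>m^{-1/2}$. Otherwise declare $F'$ the winner.
4. Output the candidate that wins all its comparisons, or the empty forest if there is none.

The algorithm does not use $\iota$, $\kappa$, $\Delta$ or the number of edges.

**Proposition 1 (Complexity of UniForest)** *For fixed $r$, UniForest uses $O(d^2\log^3d)$ arithmetic operations.*

**Proof** Step 2 uses $O(md^2\log^2d)$ operations. Step 3 makes at most $m^2$ comparisons, each costing $O(d\log d)$. ∎

## 4. High-Dimensional Structural Consistency

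### 4.1 Exact Structure Scaling Law

Consider admissible distributions $P=P^{(d)}$ with $r,\iota,\kappa$ fixed, where $d\to\infty$ through some infinite set of integers. A *copy* of a tree $T$ on $[s]$ is a tuple $S=(v_1,\dots,v_s)$ of distinct nodes such that $\{v_i,v_j\}\in E_P$ for every edge $\{i,j\}$ of $T$. Its marginal $P_S$ belongs to $\mathcal D(T)$. For $\lambda>0$ and a distribution $Q$ on $\mathcal X^s$, define
$$\varphi_\lambda(T,Q):=\lim_{d\to\infty}\frac1{\log d}\log\sum_{\text{copies }S\text{ of }T}d^{-\lambda D(Q\|P_S)},\tag{3}$$
with $\log 0=-\infty$. By (2), this is the exponent of the expected number of copies of $T$ whose type is close to $Q$ when $n\approx\lambda\log d$.

We call the sequence *regular* if $\Delta=d^{o(1)}$ and all the limits (3) exist. Every sequence with $\Delta=d^{o(1)}$ has a regular subsequence (Appendix A).

Write $\bullet$ for the one-node tree and $e$ for the two-node tree. For $Q$ on $\mathcal X^2$, put
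$$\psi_\lambda(Q):=\varphi_\lambda(\bullet,Q_1)+\varphi_\lambda(\bullet,Q_2)-\lambda I(Q).\tag{4}$$
We call $\lambda>0$ *confusable* if at least one of the following holds.

- **(C1)** There are distinct trees $T,T'$ on the same set $[s]$ and a distribution $Q$ with $\varphi_\lambda(T,Q)\ge0$ and $\varphi_\lambda(T',Q)\ge0$.
- **(C2)** There is a distribution $Q$ on $\mathcal X^2$ with $\varphi_\lambda(e,Q)\ge0$ and $\psi_\lambda(Q)\ge0$.

Let
$$\lambda^*:=\sup\{\lambda>0:\lambda\text{ is confusable}\},\qquad \sup\emptyset:=0.\tag{5}$$

**Theorem 2 (Exact Structure Scaling Law)** *Let $P^{(d)}$ be a regular sequence of admissible distributions. Then $\lambda^*<\infty$, and $\lambda^*>0$ if each $P^{(d)}$ has an edge. Moreover:*

*(a) (Achievability) If $\liminf n/\log d>\lambda^*$, the success probability of UniForest tends to one, uniformly over $[P^{(d)}]$.*

*(b) (Strong converse) If $\limsup n/\log d<\lambda^*$, then for any estimators, even ones that depend on $P^{(d)}$, the smallest success probability over $[P^{(d)}]$ tends to zero.*

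### 4.2 Adaptation to Every Monotone Class

The next statement is our main result. It involves no convergence assumption.

**Theorem 3 (Adaptation Without Loss)** *For all $r,\iota,\kappa$ and $\varepsilon\in(0,1)$, there exist $\gamma>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $\mathcal C$ be any monotone class of admissible distributions on $\mathcal X^d$ with maximum degree at most $d^\gamma$, at least one of which has an edge. Suppose that some estimator succeeds with probability at least $\varepsilon$ on every member of $\mathcal C$ from $n$ samples. Then UniForest succeeds with probability at least $1-\varepsilon$ on every member of $\mathcal C$ from any $n'\ge(1+\varepsilon)n$ samples.*

The competing estimator may depend on $\mathcal C$ and may use unlimited computation. Taking $\mathcal C=[P]$ gives the informed learner of the introduction.

### 4.3 Interpretation of Results

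Condition (C1) says that two differently wired subtrees can show the same type. Condition (C2) says that a true edge can show the same type as some pair of independent nodes, since $\psi_\lambda(Q)$ is the exponent of the number of such pairs once all edges are deleted. Theorem 2 states that these are the only obstructions to recovery.

The balance between overestimation and underestimation is expressed by (C2). A pair of type $Q$ can be distinguished from chance when
$$I(Q)>\frac{\varphi_\lambda(\bullet,Q_1)+\varphi_\lambda(\bullet,Q_2)}{\lambda}.$$
Thus the appropriate threshold depends on how common the two empirical marginals are among the $d$ variables. A single threshold for all pairs ignores this information.

### 4.4 Proof Idea

For the converse, we prune $P$ into many small independent components. Below $\lambda^*$, many differently wired sets of nodes have exactly the same type. Exchanging their labels changes the edge set without changing the likelihood.

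For achievability, above $\lambda^*$ the types that different trees can show form disjoint compact sets. A rule with a finite description can therefore separate them. The main difficulty is that a false forest may look plausible on all of its small subtrees, while no small set around a given error is connected in both the false and the true forest. We rule this out by showing that the game must end within a bounded number of moves. A long game would produce many separate disagreements between two trees. Each would cost a constant amount of relative entropy, whereas the total available is bounded independently of the size of the trees.

Finally, two given forests can be told apart by one test on at most three variables. Finding a good rule therefore costs only $o(\log d)$ further samples.

### 4.5 Two Examples

The first example turns (5) into an explicit law in $(n,d,k)$. Here $D(t\|t')$ is the binary relative entropy, and a positive number divided by zero is $\infty$.

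**Corollary 4 (Homogeneous Ising Forests)** *Let the variables be uniform on $\{\pm1\}$, and let the endpoints of each edge disagree with a fixed probability $\theta\in(0,1/2)$. Suppose that $\Delta=d^{o(1)}$, that there are $k=d^{\alpha+o(1)}$ edges with $\alpha>0$, and that there are $d^{\beta+o(1)}$ paths with two edges (take $\beta=0$ if there are none). Then conclusions (a) and (b) of Theorem 2 hold with*
$$\lambda^*=\max\left\{\frac{\beta}{K_\theta},\ \max_{\theta\le t\le 1/2}\min\left\{\frac{\alpha}{D(t\|\theta)},\frac{2}{D(t\|1/2)}\right\}\right\},$$
*where $K_\theta=-\log\big(1-\theta+2\theta\sqrt{\theta(1-\theta)}\big)$.*

The constant $K_\theta$ is the fixed-dimension error exponent found by Tandon, Tan and Zhu (2020).

**Proposition 5 (Suboptimality of CLThres)** *Let $\iota>0$ be small. Let $P^{(d)}$ have one edge, with a fixed distribution that has Bernoulli$(1/4)$ marginals and mutual information $\iota$. Let all other nodes be Bernoulli$(1/2)$. Then the success probability of UniForest from $\lceil 8\log d\rceil$ samples tends to one. For every fixed $0<\lambda<1/(2\iota)$, the success probability of CLThres from $\lceil\lambda\log d\rceil$ samples tends to zero, even if its threshold depends on the model and the data.*

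## 5. Lower Bounds for Forests with Hubs

The degree condition is part of the phenomenon, and not merely a limitation of the proof.

**Theorem 6 (Price of Adaptation with Hubs)** *For every $\gamma>0$ and $c\in(1,2)$, there exist $r,\iota,\kappa$ and $\lambda_0>0$ and, for all large $d$, monotone classes $\mathcal C_1,\dots,\mathcal C_{N}$, with $N=N(d)$, of admissible distributions with maximum degree at most $d^\gamma$, such that:*

*(a) Each $\mathcal C_j$ has an estimator that uses $\lceil\lambda_0\log d\rceil$ samples and whose worst-case error probability on $\mathcal C_j$ tends to zero, uniformly in $j$.*

*(b) For any estimators that use at most $c\lambda_0\log d$ samples, the smallest success probability over $\bigcup_j\mathcal C_j$ tends to zero.*

*If $c<5/4$, one can take $r=4$.*

In the construction, the leaves of a hub share a parameter. Pooling them determines this parameter so accurately that it identifies the hub. An informed learner can then confine its search for an unusual edge to the relevant hub, while an uninformed learner must search at every hub.

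## 6. Conclusion

Under (A1) and (A2), Markov forests of subpolynomial degree have an exact scaling law, and one algorithm attains it without knowing the model. Hubs of polynomial degree can make this impossible.

The results are asymptotic. We obtain $d_0$ by compactness, and the enumeration of rules makes UniForest unsuitable for practical dimensions. It would be useful to estimate a good rule directly from the data, with explicit bounds. It also remains open how large the price of adaptation can be with hubs, and whether Theorem 3 has an analogue for graphs with cycles.

## Appendix A. Auxiliary Results

### A.1 Separating Two Trees

A *branch* at an edge $\{u,v\}$ of a forest $F$ is a component of $F$, after the nodes $u$ and $v$ are removed, that was adjacent to $u$ or $v$.

**Lemma 7 (Edges Survive Conditioning)** *There is $c_0=c_0(r,\iota,\kappa)>0$ with the following property. Let $p$ be admissible, let $\{u,v\}$ be one of its edges, and let $Y$ be a set of other nodes that meets at most five branches at $\{u,v\}$. Then for every value $y$ of $X_Y$, the conditional distribution $p_{u,v|y}$ is at $\ell_1$ distance at least $c_0$ from every product distribution.*

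**Proof** Consider a branch attached to $u$ through the node $z$. Conditioning on its nodes in $Y$ multiplies $p_{u,v}$ by a factor $\sum_{x_z}p(x_z|x_u)h(x_z)$, where $h\ge0$ is not identically zero. Since $p(x_z|x_u)\in[\kappa,1]$, any two values of this factor have ratio at least $\kappa$. The same holds at $v$. Hence
$$p_{u,v|y}(x_u,x_v)\propto p_{u,v}(x_u,x_v)f(x_u)g(x_v),$$
where $f$ and $g$ take values in $[\kappa^5,1]$. The distributions of this form, with $p_{u,v}\in\mathcal D(e)$, constitute a compact set. None is a product, since $p_{u,v}$ would then be a product. The set of product distributions is also compact, so the two sets are at positive distance. ∎

Put $\delta_0:=c_0^2/16$. The next two lemmas share the following setting. Let $T'$ be a tree on a set $S$, and let $T$ be a tree on a superset of $S$. Let $p\in\mathcal D(T)$ and $p'\in\mathcal D(T')$, and let $Q$ be a distribution on $\mathcal X^S$. For $Z\subseteq S$, put
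$$\Gamma(Z):=D(Q_Z\|p_Z)+D(Q_Z\|p'_Z).$$
This is nondecreasing in $Z$, and $\Gamma(\emptyset)=0$. A *disagreement* is an edge of $T$ that has both endpoints in $S$ and is not an edge of $T'$.

**Lemma 8 (Cost of a Disagreement)** *Let $\{u,v\}$ be a disagreement, and let $w$ be an interior node of the path from $u$ to $v$ in $T'$. If $Z\subseteq S\setminus\{u,v\}$ meets at most four branches of $T$ at $\{u,v\}$, then*
$$\Gamma(Z\cup\{u,v,w\})-\Gamma(Z)\ge\delta_0.$$

**Proof** Let $\delta$ be the difference on the left, and let $A=\{u,v,w\}\setminus Z$. By the chain rule, some value $z$ of $X_Z$ satisfies
$$D(Q_{A|z}\|p_{A|z})+D(Q_{A|z}\|p'_{A|z})\le\delta.$$
Pinsker's inequality and the triangle inequality give $\|p_{A|z}-p'_{A|z}\|_1\le2\sqrt\delta$. If $w\notin Z$, we also have
$$\sum_{x_w}p(x_w|z)\,\|p_{u,v|z,x_w}-p'_{u,v|z,x_w}\|_1\le2\|p_{A|z}-p'_{A|z}\|_1.$$
In either case, some value $y$ on $Y=Z\cup\{w\}$ satisfies $\|p_{u,v|y}-p'_{u,v|y}\|_1\le4\sqrt\delta$. Since $Y$ separates $u$ from $v$ in $T'$, the distribution $p'_{u,v|y}$ is a product. Lemma 7 gives $4\sqrt\delta\ge c_0$. ∎

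Taking $Z=\emptyset$, we obtain for distinct trees $T,T'$ on the same set
$$D(Q\|p)+D(Q\|p')\ge\delta_0.\tag{6}$$

**Lemma 9 (Few Nodes Cover All Disagreements)** *If $\Gamma(S)\le B$, then some set $C$ of at most $6B/\delta_0$ nodes of $T$ meets every disagreement.*

**Proof** For $Z\subseteq S$, let $C(Z)$ consist of $Z$ and of all nodes $v$ such that at least three components of $T-v$ meet $Z$. The latter nodes have degree at least three in the smallest subtree containing $Z$, and all leaves of that subtree lie in $Z$. Hence $|C(Z)|\le2|Z|$.

Start with $Z=\emptyset$. If some disagreement $\{u,v\}$ avoids $C(Z)$, then $Z$ meets at most two branches adjacent to $u$ and at most two adjacent to $v$. By Lemma 8, adding at most three nodes to $Z$ increases $\Gamma(Z)$ by at least $\delta_0$. This can be repeated at most $B/\delta_0$ times. When it stops, take $C=C(Z)$. ∎

### A.2 Properties of the Exponents

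A tree on $[s]$ has at most $d\Delta^{s-1}$ copies, and each node lies in at most $s\Delta^{s-1}$ of them. The functions $Q\mapsto D(Q\|P_S)$ take values in $[0,s\log(1/\kappa)]$ and have a common modulus of continuity.

Therefore the expression under the limit in (3) is either identically $-\infty$, or belongs to a family that is bounded and equicontinuous on compact sets of pairs $(\lambda,Q)$. The Arzelà-Ascoli theorem and a diagonal argument show that every sequence with $\Delta=d^{o(1)}$ has a regular subsequence. Along a regular sequence, $\varphi_\lambda(T,\cdot)$ is either identically $-\infty$, in which case $T$ eventually has no copy, or it is continuous and the convergence is uniform in $Q$.

We need three more facts. Each node lies in $d^{o(1)}$ edges, so data processing gives
$$\varphi_\lambda(\bullet,Q_i)\ge\varphi_\lambda(e,Q),\qquad i=1,2.\tag{7}$$
There are at most $d^{1+o(1)}$ copies of $T$, so
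$$\varphi_\lambda(T,Q)\ge0\quad\Longrightarrow\quad\min_{p\in\mathcal D(T)}D(Q\|p)\le1/\lambda.\tag{8}$$
Finally, if $\lambda<\lambda'$ and $\varphi_{\lambda'}(T,Q)$ is finite, a termwise comparison in (3) gives
$$\varphi_\lambda(T,Q)\ge\varphi_{\lambda'}(T,Q)+(\lambda'-\lambda)\limsup_{d\to\infty}\min_S D(Q\|P_S).\tag{9}$$

### A.3 Bounds on the Threshold

If (C1) holds, then (6) and (8) give $\lambda\le2/\delta_0$. If (C2) holds, then $I(Q)\le2/\lambda$, and $D(Q\|p)\le1/\lambda$ for some $p\in\mathcal D(e)$. Lemma 7 and Pinsker's inequality give
$$c_0\le\|p-Q_1\times Q_2\|_1\le4/\sqrt\lambda.$$
Thus $\lambda^*\le2/\delta_0$.

Suppose that every $P^{(d)}$ has an edge. Choose one edge marginal for each $d$, and let $Q$ be a limit point of these. Then $\varphi_\lambda(e,Q)\ge0$ for all $\lambda$. Also $\psi_\lambda(Q)\ge2-2\lambda\log(1/\kappa)-\lambda\log r$. Hence (C2) holds for small $\lambda$, and $\lambda^*>0$. This proves the first assertion of Theorem 2.

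## Appendix B. Proof of Theorem 2(a)

Write $F=(V,E_P)$. Choose a rational $\lambda$ with $\lambda^*<\lambda<\liminf n/\log d$, and put $n_0=\lceil\lambda\log d\rceil$. This $\lambda$ is not confusable.

**Step 1: Choice of a rule.** The sets $\mathcal K_T:=\{Q:\varphi_\lambda(T,Q)\ge0\}$ are compact. Since (C1) fails, they are disjoint for distinct trees on the same $[s]$. By (8), $\mathcal K_T$ is contained in the relatively open set
$$O_T:=\{Q:D(Q\|p)<2/\lambda\text{ for some }p\in\mathcal D(T)\}.$$

Since (C2) fails, the continuous function $\psi_\lambda$ is negative on $\mathcal K_e$. By compactness, there are $\eta>0$ and a finite union $A_e$ of rational balls such that $\mathcal K_e\subseteq A_e\subseteq O_e$ and $\psi_\lambda\le-2\eta$ on $A_e$.

Put $\epsilon_L=(1-\kappa)^L/\kappa$, and choose $L\ge2$ with $\lambda\log(1+\epsilon_L)\le\eta$. Set
$$C_0=\lceil24/(\lambda\delta_0)\rceil,\qquad J=4C_0+4.$$
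For $3\le s\le2L^J$, choose finite unions $A_T$ of rational balls with $\mathcal K_T\subseteq A_T\subseteq O_T$ that are disjoint for distinct trees on $[s]$. This defines a rule that does not depend on $d$.

**Step 2: Two likely events.** We claim that, with probability tending to one,

- **(E1)** every subtree of $F$ with between $2$ and $2L^J$ nodes is accepted;
- **(E2)** every accepted pair is joined in $F$ by a path of length at most $L$.

For each of the finitely many trees $T$ in the rule, $\varphi_\lambda(T,\cdot)$ is bounded above by a negative constant on the compact complement of $A_T$. By (2) and uniform convergence in (3), the expected number of copies of $T$ with type outside $A_T$ tends to zero. This proves (E1).

Every transition matrix along an edge has entries at least $\kappa$, so it contracts total variation by a factor of at most $1-\kappa$. If $u$ and $v$ are at distance greater than $L$, or are disconnected, it follows that $P_{u,v}\le(1+\epsilon_L)P_u\times P_v$ entrywise. The probability that this pair has type $Q$ is then at most
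$$(1+\epsilon_L)^{n_0}\exp\big\{-n_0\big[I(Q)+D(Q_1\|P_u)+D(Q_2\|P_v)\big]\big\}.$$
The sum over $u$ and $v$ is at most $d^{\eta+\psi_\lambda(Q)+o(1)}$, uniformly in $Q$. For $Q\in A_e$ this is at most $d^{-\eta+o(1)}$. There are $d^{o(1)}$ types, which proves (E2).

In Steps 3 and 4 we assume (E1) and (E2). In particular, $F\subseteq G$.

**Step 3: No game lasts $J$ moves.** Suppose that $T_0,\dots,T_J$ is a legal play. By (G2), each even-numbered tree contains the edge $\{u,v\}$. Each odd-numbered tree contains a longer path from $u$ to $v$, and so does not contain that edge. Distinct trees on the same nodes cannot both be accepted. Therefore $S_{t-1}\ne S_t$ for every $t$.

Put $T=T_J$, $T'=T_{J-1}$ and $S=S_{J-1}$, and let $Q$ be the type of $S$. Both trees are accepted. By the definition of the sets $O_T$ and data processing, there are $p\in\mathcal D(T)$ and $p'\in\mathcal D(T')$ with $\Gamma(S)\le4/\lambda$. Lemma 9 gives a set $C$ with $|C|\le C_0$ that meets every disagreement.

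By (G2), $T_t$ is the induced subgraph $T[S_t]$ for even $t$, and $T'[S_t]$ for odd $t$. Fix an even $t$ with $2\le t\le J-2$. The set $S_t$ contains all leaves of $T_{t+1}$ but not all of its nodes, so $T'[S_t]$ is disconnected. Since $T'[S_{t-1}]$ is connected, some component $Y$ of $T'[S_t]$ lies in $S_t\setminus S_{t-1}$. Let $W_t$ be a component of $T[Y]$.

By (G1), every node of $W_t$ has degree at least two in $T_t$. Exactly $|W_t|-1$ edges of $T_t$ lie inside $W_t$, so at least two edges of $T_t$ leave it. These edges end in $S_t\setminus Y$, because $W_t$ is a component of $T[Y]$. They are not edges of $T'$, because $Y$ is a component of $T'[S_t]$. Hence they are disagreements. It follows that either $W_t$ meets $C$, or $W_t$ avoids $C$ and is joined to $C$ by two edges of $T$.

The sets $W_t$ are disjoint, and each is connected in $T$. At most $|C|$ of them meet $C$. Suppose that $j$ of them avoid $C$. Contracting each of these to a point, and keeping only these points and $C$, gives a forest with $|C|+j$ nodes and at least $2j$ edges. Thus $j\le|C|$.

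There are therefore at most $2C_0$ sets $W_t$. But there are $J/2-1=2C_0+1$ of them, a contradiction.

**Step 4: The decoder is correct.** Fix $\{u,v\}\in G$. Call Asserter *truthful* if $\{u,v\}\in E_P$, and call Denier truthful otherwise. Let the truthful player always name the smallest subtree of $F$ containing $S_{t-1}$.

This is a legal move. The set $S_{t-1}$ is connected in $G$, so by (E2) the subtree exists and has at most $1+L(|S_{t-1}|-1)$ nodes. Its leaves lie in $S_{t-1}$. It is contained in $G$ and is accepted by (E1). For $t\ge2$ it contains $T_{t-2}$, which is a subtree of $F$ with nodes in $S_{t-1}$. If Denier is truthful, $T_1$ does not contain the edge $\{u,v\}$.

The truthful player is therefore never stuck. By Step 3, the opponent eventually is. Hence the decoder outputs exactly $E_P$.

Computing $G$ takes $O(d^2\log d)$ operations. By (E2), $G$ has degree at most $L\Delta^L=d^{o(1)}$. Each game has a bounded number of moves, each with $d^{o(1)}$ options, so all games are solved in $d^{1+o(1)}$ operations.

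For large $d$, our rule is among the first $m$ rules, it meets the time limit, and $n_0\le n-m$. Thus $F$ is a candidate with probability tending to one.

**Step 5: Selection.** Condition on the samples that were not held out, and suppose that $F$ is a candidate. Consider one of its comparisons. Let $Q$ be the held-out type of the tested variables $(u,v,W)$.

If $\{u,v\}\notin E_P$, then $X_u$ and $X_v$ are independent given $X_W$. Hence
$$\widehat I(X_u;X_v\mid X_W)\le D(Q\|P_{u,v,W}),$$
and $F$ can lose only if this divergence exceeds $m^{-1/2}$.

If $\{u,v\}\in E_P$, Lemma 7 and Pinsker's inequality give $I(X_u;X_v\mid X_W)\ge c_0^2/2$. Conditional mutual information is uniformly continuous. So for large $m$, again $F$ can lose only if $D(Q\|P_{u,v,W})>m^{-1/2}$.

By (2), $F$ loses some comparison with probability at most $m(m+1)^{r^3}e^{-\sqrt m}\to0$. This proves success under $P^{(d)}$.

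**Step 6: Uniformity.** If the error probability did not tend to zero uniformly, it would be bounded away from zero along some regular sequence $\tilde P^{(d)}\in[P^{(d)}]$. The copies in $\tilde P^{(d)}$ correspond injectively to copies in $P^{(d)}$ with the same marginals. Hence its exponents (3), and therefore its threshold, are no larger than those of $P^{(d)}$. Applying Steps 1–5 to $\tilde P^{(d)}$ gives a contradiction. ∎

## Appendix C. Proof of Theorem 2(b)

### C.1 A Counting Bound

Write the data as $x=(x_v)_{v\in V}$ with $x_v\in\mathcal X^n$. For a permutation $\sigma$ of $V$, let $(x\circ\sigma)_v=x_{\sigma(v)}$. Fix a forest distribution $\tilde P$ with edge set $E$, and let $\mathbf t(x)$ be the list of the joint types of its components. Define
$$\Pi(x):=\{\sigma:\mathbf t(x\circ\sigma)=\mathbf t(x)\},\qquad M(x):=\big|\{\sigma(E):\sigma\in\Pi(x)\}\big|.$$

**Lemma 10 (Counting Bound)** *The success probability of any estimator $\widehat E$, averaged over all relabelings of $\tilde P$, is at most $\mathbb E[1/M(x)]$, where $x\sim\tilde P^n$.*

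**Proof** Let $\pi$ be a uniform random permutation, and put
$$f(x,E'):=\mathbb P\big(\widehat E(x\circ\pi)=\pi^{-1}(E')\big).$$
Then $\sum_{E'}f(x,E')\le1$ and $f(x\circ\sigma,E)=f(x,\sigma(E))$. The averaged success probability is $\mathbb Ef(x,E)$.

The map $(x,\sigma)\mapsto(x\circ\sigma,\sigma^{-1})$ is an involution on the pairs with $\sigma\in\Pi(x)$. It preserves $\tilde P^n(x)$, which depends only on $\mathbf t(x)$. It also preserves $|\Pi(x)|$, since $\Pi(x\circ\sigma)=\sigma^{-1}\Pi(x)$. Consequently,
$$\mathbb Ef(x,E)=\mathbb E\Bigg[\frac1{|\Pi(x)|}\sum_{\sigma\in\Pi(x)}f(x,\sigma(E))\Bigg].\tag{10}$$

An automorphism $g$ of $(V,E)$ permutes the components, so $\mathbf t(y\circ g)$ is determined by $\mathbf t(y)$. For $\sigma\in\Pi(x)$, it follows that $\sigma g\in\Pi(x)$ if and only if $g\in\Pi(x)$. Hence each of the $M(x)$ edge sets occurs equally often in the sum in (10), and the bracket is at most $1/M(x)$. ∎

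### C.2 Pruning into Independent Copies

Choose $\lambda<\lambda'$ such that $\lambda'$ is confusable and $\lambda>\limsup n/\log d$. An estimator may ignore samples, so we may assume that $n=\lceil\lambda\log d\rceil$. Distances between distributions below are in $\ell_1$.

**Lemma 11 (Realizing Types)** *Consider at most three pairs $(T^i,Q^i)$ with $\varphi_{\lambda'}(T^i,Q^i)\ge0$. Put $g_i=\varphi_\lambda(T^i,Q^i)\ge0$, and suppose that at most one $g_i$ is zero. Then there are prunings $\tilde P$ of $P$, disjoint families $\mathcal A^i$ of components of $\tilde P$ that are copies of $T^i$, and numbers $\xi_d\to0$ such that, with probability tending to one under $\tilde P^n$:*

*(i) each $\mathcal A^i$ has a member whose type is within $\xi_d$ of $Q^i$;*

*(ii) if $g_i>0$, every type of length $n$ within $\xi_d$ of $Q^i$ is shown by at least $d^{g_i-o(1)}$ members of $\mathcal A^i$.*

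**Proof** Suppose that $g_i>0$. Give each copy $S$ of $T^i$ the weight $d^{-\lambda D(Q^i\|P_S)}\le1$. The total weight is $d^{g_i+o(1)}$. Each copy intersects $d^{o(1)}$ others. A greedy coloring therefore yields a family of node-disjoint copies with total weight at least $d^{g_i-o(1)}$.

If $g_j=0$ for some $j$, then (9) provides copies $S$ of $T^j$ with $D(Q^j\|P_S)\to0$. Put $\mathcal A^j=\{S\}$, and discard the boundedly many members of the other families that meet $S$.

To make the remaining families mutually disjoint, assign each node one of three labels, independently and uniformly, with a different label reserved for each family. Keep a member only if all its nodes carry the label of its family. Within a family these events are independent and have constant probability. The retained weight has variance at most its mean, which tends to infinity. By Chebyshev's inequality, some labeling retains weight at least $d^{g_i-o(1)}$ in each of these families. This defines the $\mathcal A^i$.

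Delete every edge that does not belong to a selected copy. The selected copies become independent components and keep their marginals $P_S$.

Let $\xi_d\to0$ slowly enough that each $Q^i$ has a type of length $n$ within $\xi_d$, and that (i) holds for the family with $g_j=0$, if there is one. The latter is possible by the law of large numbers.

Now let $g_i>0$, and let $\widehat Q$ be a type within $\xi_d$ of $Q^i$. The number of members of $\mathcal A^i$ with type $\widehat Q$ is a sum of independent indicators. By (2) and equicontinuity, its mean is at least $d^{g_i-o(1)}$, uniformly in $\widehat Q$. Chebyshev's inequality and a union bound over the $d^{o(1)}$ types give (ii), and hence (i). ∎

### C.3 Completion of the Proof

By Lemma 10, it suffices to find prunings for which $M(x)\to\infty$ in probability.

**Case 1: (C1) holds at $\lambda'$.** Put $g_1=\varphi_\lambda(T,Q)$ and $g_2=\varphi_\lambda(T',Q)$. By (6) and (9), $g_1+g_2\ge(\lambda'-\lambda)\delta_0$. We may therefore assume that $g_2>0$.

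Apply Lemma 11. With probability tending to one, a component $S$ that is a copy of $T$ has exactly the same type as at least $d^{g_2-o(1)}$ components $S'$ that are copies of $T'$. For each such $S'$, the permutation exchanging $S$ and $S'$ coordinate by coordinate belongs to $\Pi(x)$. Since $T\ne T'$, these permutations give distinct edge sets. Thus $M(x)\ge d^{g_2-o(1)}$.

**Case 2: (C2) holds at $\lambda'$.** Put $g_0=\varphi_\lambda(e,Q)$, and $g_i=\varphi_\lambda(\bullet,Q_i)$ for $i=1,2$. By (7), $g_i\ge g_0\ge0$. We claim that
$$\psi_\lambda(Q)=g_1+g_2-\lambda I(Q)>0.\tag{11}$$
If $I(Q)>0$, this follows from $\psi_\lambda(Q)\ge\psi_{\lambda'}(Q)+(\lambda'-\lambda)I(Q)$. If $I(Q)=0$, then $Q$ is at distance at least $c_0$ from every edge marginal, so (9) gives $g_0>0$. This proves (11). In particular, at least one of $g_1,g_2$ is positive.

Apply Lemma 11 to $(e,Q)$ and to those pairs $(\bullet,Q_i)$ with $g_i>0$. Its hypothesis at $\lambda'$ holds by (7). Condition on any value of $\mathbf t(x)$ for which its conclusions hold, and choose a component $(u_1,u_2)$ whose type $\widehat Q$ is within $\xi_d$ of $Q$.

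If $g_i>0$, let $U_i$ be the set of isolated nodes in the corresponding family that have type $\widehat Q_i$. If $g_i=0$, let $U_i=\{u_i\}$. The sets $U_1$ and $U_2$ are disjoint, and $|U_i|\ge d^{g_i-o(1)}$.

The nodes of $U_1\cup U_2$ lie in different components. Given $\mathbf t(x)$, their data are therefore independent and uniform on their type classes. A pair $(v_1,v_2)\in U_1\times U_2$ has joint type $\widehat Q$ with probability at least $(n+1)^{-r^2}e^{-nI(\widehat Q)}$. By symmetry among the samples, this probability is unchanged if we condition on the data of one of the two nodes. The events for different pairs are thus pairwise independent.

The expected number of pairs of type $\widehat Q$ is at least $d^{\psi_\lambda(Q)-o(1)}$. By (11) and Chebyshev's inequality, their number tends to infinity in probability. For each such pair, the permutation that exchanges $u_1$ with $v_1$ and $u_2$ with $v_2$ belongs to $\Pi(x)$. It replaces the edge $\{u_1,u_2\}$ by $\{v_1,v_2\}$. Hence $M(x)\to\infty$ in probability. ∎

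## Appendix D. Proof of Theorem 3

Suppose that the theorem fails for some $r,\iota,\kappa,\varepsilon$. Then there are counterexamples $(\mathcal C_d,n_d,n'_d)$ along a sequence $d\to\infty$, with maximum degree $d^{o(1)}$. Let $P^{(d)}\in\mathcal C_d$ be a distribution on which UniForest fails with probability greater than $\varepsilon$ from $n'_d$ samples. Let $\bar P^{(d)}\in\mathcal C_d$ have an edge.

Pass to a subsequence along which both sequences are regular, with thresholds $\lambda^*$ and $\bar\lambda^*$, and along which $n_d/\log d\to\lambda\in[0,\infty]$. By monotonicity, $\mathcal C_d$ contains $[P^{(d)}]$ and $[\bar P^{(d)}]$. Some estimator succeeds on all of $\mathcal C_d$ with probability at least $\varepsilon$, so Theorem 2(b) gives
$$\lambda\ge\lambda^*\qquad\text{and}\qquad\lambda\ge\bar\lambda^*>0.$$
Since $\lambda^*$ is finite, $\liminf n'_d/\log d\ge(1+\varepsilon)\lambda>\lambda^*$. This contradicts Theorem 2(a). ∎

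## Appendix E. Proofs for the Examples

### E.1 Proof of Corollary 4

It suffices to compute $\lambda^*$ along an arbitrary regular subsequence. Let $p_T$ be the homogeneous Ising distribution on $T$, and let $\nu$ be uniform on $\{\pm1\}$. Then
$$\varphi_\lambda(e,Q)=\alpha-\lambda D(Q\|p_e),\qquad\psi_\lambda(Q)=2-\lambda D(Q\|\nu\times\nu).$$
If the coordinates disagree with probability $t$ under $Q$, the two divergences are at least $D(t\|\theta)$ and $D(t\|1/2)$. Equality holds when $Q$ has uniform marginals. Moving $t$ to the nearest point of $[\theta,1/2]$ increases neither divergence. Hence (C2) gives the second term in the formula.

For (C1), let $T$ and $T'$ be the paths $1$–$2$–$3$ and $2$–$1$–$3$. A direct calculation gives $\sum\sqrt{p_Tp_{T'}}=e^{-K_\theta}$. For $Q\propto\sqrt{p_Tp_{T'}}$, symmetry yields $D(Q\|p_T)=D(Q\|p_{T'})=K_\theta$. Thus every $0<\lambda\le\beta/K_\theta$ is confusable.

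Conversely, suppose that (C1) holds for some $T,T',Q$. A tree on three or more nodes has at most $d^{\beta+o(1)}$ copies, so both $D(Q\|p_T)$ and $D(Q\|p_{T'})$ are at most $\beta/\lambda$.

For a pair $f=\{i,j\}$, write $x_f=x_ix_j$ and give $f$ the weight $\mathbb E_Qx_f$. One of the two trees, say $T$, is not the unique maximum-weight spanning tree. So there are a non-edge $f$ of $T$ and an edge $f_0$ on the path joining its endpoints with $\mathbb E_Q(x_f-x_{f_0})\ge0$.

Under $p_T$, we have $x_f=x_{f_0}\xi$, where $\xi$ is independent of $x_{f_0}$ and equals $-1$ with some probability $\theta'\ge\theta$. With $\tau=\frac14\log\frac{1-\theta}{\theta}$, the variational inequality for relative entropy gives
$$D(Q\|p_T)\ge-\log\mathbb E_{p_T}e^{\tau(x_f-x_{f_0})}=-\log\Big(1-\theta'+2\theta'\sqrt{\theta(1-\theta)}\Big)\ge K_\theta.$$
Therefore $\lambda\le\beta/K_\theta$. ∎

### E.2 Proof of Proposition 5

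Let $p$ be the edge distribution. The sequence is regular, and (C1) never holds. Since $\varphi_\lambda(e,Q)=-\lambda D(Q\|p)$, condition (C2) forces $Q=p$. It then reads
$$\lambda\iota\le2\max\{0,\ 1-\lambda D(1/4\|1/2)\}.$$
Thus $\lambda^*=2/(\iota+2D(1/4\|1/2))<8$, and Theorem 2(a) gives the first claim.

For the second claim, choose $Q$ with uniform marginals and $I(Q)=2\iota$. Split the isolated nodes into disjoint pairs, and fix types of length $n$ that converge to $Q$. By (2), the expected number of these independent pairs that show the chosen type is $d^{1-2\lambda\iota-o(1)}\to\infty$. With probability tending to one, some false pair therefore has empirical mutual information $2\iota+o(1)$, while that of the true edge tends to $\iota$ in probability.

The heaviest edge of the Chow-Liu tree is then false. Every thresholded version of this tree is either empty or contains that edge. ∎

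## Appendix F. Proof of Theorem 6

**Construction.** Choose an integer $q\ge1$ with $(2q+3)/(q+3)>c$. If $c<5/4$, take $q=1$. Put
$$a=\min\{\gamma,1/2\},\qquad h=\frac{qa}{q+3},\qquad b=\frac{3a}{q+3}.$$
Then $h+b=a$, $b=3h/q$ and $ca<a+h<1$. Choose $\eta>0$ with $c(a+2\eta)<a+h$. Put
$$D_\theta=\frac\theta2\log3,\qquad\lambda_0=\frac{a+2\eta}{D_\theta},$$
where $\theta\in(0,1/100]$ is so small that $\lambda_0\ge2\cdot10^4$.

The alphabet is $\{\pm1\}\times\{0,1\}^q$, so each variable consists of a *sign* and $q$ *tag bits*. Signs are uniform. Tag bits are independent of one another and of all signs.

Let $g=\lfloor d^{h/q}\rfloor$ and $N=g^q$. Let $t_1,\dots,t_N$ enumerate the grid $\{1/4+i/(4g):1\le i\le g\}^q$. Put $\ell=\lfloor d^a\rfloor-1$. The base model $P^0$ has $N$ groups, and group $j$ consists of:

- a *hub*, whose tag bits have mean $0.7$;
- a *twin*, whose tag bits have mean $0.9$, joined to the hub with sign-flip probability $\theta$;
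- $\ell$ *leaves* with tag mean vector $t_j$, each joined to the hub with sign-flip probability $1/4$;
- one isolated *spare leaf* with tag mean vector $t_j$.

The remaining nodes are isolated and their tag bits have mean $0.1$.

Obtain $P^j$ from $P^0$ by joining the spare leaf of group $j$ to the twin of that group, with sign-flip probability $1/4$. Let $\mathcal C_j=[P^j]$. These distributions have degree at most $d^\gamma$, and they are admissible with constants that depend only on $\theta$ and $q$.

Given a hub, its twin and a leaf, let $\Lambda$ be the likelihood ratio of their signs under "the leaf is joined to the twin" against "the leaf is joined to the hub", with hub and twin adjacent in both cases. Under the second hypothesis, $\mathbb E\Lambda=1$. Under the first, the law of large numbers gives
$$\frac1n\log\Lambda\to\theta\,D(1/4\|3/4)=D_\theta\quad\text{in probability}.\tag{12}$$

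**Proof of (a).** Let the truth be any member of $\mathcal C_j$, and let $n=\lceil\lambda_0\log d\rceil$. By Hoeffding's inequality, with probability $1-O(d^{-2})$, all tag frequencies and all pairwise sign-disagreement frequencies are within $0.01$ of their means.

On this event the tags reveal which nodes are hubs, twins and leaves. The signs reveal the components. Indeed, every component with an edge contains a hub or a twin, from which each of its nodes differs in sign with probability at most $0.26$. Nodes in different components differ with probability $1/2$.

A component with an edge that does not contain both a hub and a twin is a star with a known center. In a component containing both, these two nodes are adjacent. Every leaf in it is joined to the hub, except possibly the spare leaf of group $j$. It remains to find that leaf.

Call a component containing both a hub and a twin *suspect* if it has at most $d^b$ leaves, or if its tag vector, averaged over leaves and samples, is at $\ell_\infty$ distance less than $1/(8g)$ from $t_j$. In a component with more than $d^b$ leaves, this average is at distance less than $1/(8g)$ from its mean, except with probability at most
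$$2q\exp\big(-d^b/(32g^2)\big)\le2q\exp\big(-d^{h/q}/32\big).$$
The grid has spacing $1/(4g)$. Hence, with probability tending to one, the suspects are exactly those components containing a hub and a twin that have at most $d^b$ leaves or come from group $j$. This is a nonrandom collection with at most $Nd^b+d^a\le2d^a$ leaves in total.

In a component containing both a hub and a twin, join a leaf to the twin if the component is suspect and $\Lambda\ge d^{a+\eta}$. Otherwise join it to the hub. By Markov's inequality, the probability that some leaf is wrongly joined to a twin is at most $2d^{-\eta}+o(1)$. If the spare leaf lies in such a component, (12) shows that it passes the test with probability tending to one, since $nD_\theta\ge(a+2\eta)\log d$. All these bounds are uniform in $j$ and in the member of $\mathcal C_j$.

**Proof of (b).** We may assume that $n=\lfloor c\lambda_0\log d\rfloor$. For a non-spare leaf $v$ of group $j$, obtain $P^{j,v}$ from $P^0$ by moving $v$ from the hub to the twin. This distribution belongs to $\mathcal C_j$: in $P^j$, delete the edge at $v$ and exchange the labels of $v$ and the spare leaf.

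There are $N\ell=d^{a+h-o(1)}$ such distributions, and their edge sets $E^{j,v}$ are distinct. The likelihood ratio of $P^{j,v}$ with respect to $P^0$ is the statistic $\Lambda$ of the leaf $v$, whose law under $P^{j,v}$ does not depend on $(j,v)$.

Choose $\rho$ with $c(a+2\eta)<\rho<a+h$. By (12), the probability under $P^{j,v}$ that $\Lambda>d^\rho$ tends to zero. Therefore any estimator satisfies
$$\mathbb P_{P^{j,v}}\big(\widehat E=E^{j,v}\big)\le o(1)+d^\rho\,\mathbb P_{P^0}\big(\widehat E=E^{j,v}\big).$$
Averaging over $(j,v)$ bounds the mean success probability by $o(1)+d^\rho/(N\ell)$, which tends to zero. ∎
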